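\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\vx}{\pmb{x}}
\newcommand{\vc}{\pmb{c}}
\newcommand{\vxi}{\pmb{\xi}}
\newcommand{\mB}{\pmb{B}}
\newcommand{\mI}{\pmb{I}}

\begin{document}

\title{The complexity of distributionally robust possibilistic\\ combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial optimization problem with uncertain costs is studied. Fuzzy intervals for the costs and a fuzzy budget for the deviation $\|\mB(\vc-\hat{\vc})\|_p$ induce an ambiguity set with $\ell$ confidence levels, and the worst-case Conditional Value at Risk is minimized. Guillaume, Kasperski and Zieli\'nski introduced this problem, observed that it is NP-hard for $p=2$ and a general matrix~$\mB$, and asked about other norms. The question is answered here for all $L_p$-norms. For $\mB=\mI$ and $p=1$, the problem reduces exactly to $O(\ell^2)$ deterministic problems, whatever the shape parameters are. For $\mB=\mI$ and $1<p<\infty$, it is strongly NP-hard already for shortest paths. Nevertheless, for every diagonal~$\mB$ and every feasible set, a $(1+\eta)$-approximate solution can be found by solving $n^3\,2^{\tilde O(\eta^{-\kappa})}$ deterministic problems, independently of~$\ell$, where $\kappa=1/4$ for $1<p<\infty$ and $\kappa=1/2$ for $p=1$. Both exponents are optimal, unconditionally for black-box algorithms and under the Exponential Time Hypothesis for shortest paths. For a general~$\mB$, the same hypothesis excludes every constant approximation ratio.
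\end{abstract}

\section{Introduction}

A basic question about a model of uncertainty in combinatorial optimization is whether it preserves the complexity of the underlying deterministic problem. The \emph{budgeted} model of Bertsimas and Sim~\cite{BS03} does. Its min-max counterpart with $n$ variables reduces to $n+1$ deterministic problems, so any available exact or approximation algorithm can be reused. The model does not, however, distinguish plausible scenarios from barely possible ones.

Guillaume, Kasperski and Zieli\'nski~\cite{GKZ22} added this distinction by means of \emph{possibility theory}~\cite{DP88}. In their model each cost is a fuzzy interval with its own shape parameters, and the distance $\|\mB(\vc-\hat{\vc})\|_p$ of a scenario from the nominal one is limited by a fuzzy budget. These data define $\ell$ nested confidence sets, and hence an ambiguity set of probability distributions. A solution is evaluated by its worst-case \emph{Conditional Value at Risk} (CVaR)~\cite{RU00}. It is shown in~\cite{GKZ22} that linear programming remains tractable in this setting. For combinatorial problems, NP-hardness is deduced there from that of correlated ellipsoidal uncertainty, and the complexity under other norms is left open.

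In this paper we settle this question for all $L_p$-norms and for identity, diagonal and arbitrary matrices~$\mB$. The results are collected in Table~\ref{tab}. The main one is an efficient approximation scheme for diagonal matrices, together with matching lower bounds. It applies to every combinatorial problem, and the number of deterministic problems it solves does not depend on the number of confidence levels, the risk level or the shape parameters.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $p=1$ & $1<p<\infty$ & $p=\infty$\\ \hline
$\mB=\mI$ & $O(\ell^2)$, exact & $2^{\tilde\Theta(\eta^{-1/4})}$ & $1$, exact\\
$\mB$ diagonal & $2^{\tilde\Theta(\eta^{-1/2})}$ & $2^{\tilde\Theta(\eta^{-1/4})}$ & $1$, exact\\
$\mB$ arbitrary & \multicolumn{3}{c}{no constant ratio in polynomial time (under ETH)}
\end{tabular}
\caption{The number of deterministic problems used to obtain an exact or a $(1+\eta)$-approximate solution. The exponential entries are both upper and lower bounds, up to a factor $n^3$ and up to powers of $\log(1/\eta)$ in the exponent. In these three cases the shortest path version is strongly NP-hard, and the exponents are optimal for it under the Exponential Time Hypothesis (ETH).}
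\label{tab}
\end{table}

The objective function is a weighted sum of worst-case costs over several uncertainty sets. Chassein and Goerigk~\cite{CG18} studied such averages for scaled copies of one box or one ellipsoid, where they collapse to a single min-max problem. This collapse need not occur when the shape parameters differ. Dokka, Goerigk and Roy~\cite{DGR20} reduced a sum over $\ell$ Bertsimas--Sim sets to $(n+1)^\ell$ deterministic problems. Enumeration that is exponential in the number of budgets also appears in~\cite{P18,GL21}. Fully polynomial approximation schemes are known for one axis-parallel ellipsoid~\cite{N10} and for quasi-concave objectives of fixed rank~\cite{GR13}, but in our problem the rank is unbounded. The idea of fixing dual multipliers to obtain deterministic problems is taken from~\cite{BS03}, and guessing a coarse profile of thresholds is familiar from ordered median problems~\cite{AS19,CS19}. Our contribution is to determine how the multiplier can vary with the confidence level. We show that it always has a short approximate description, and that no substantially shorter one exists.

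The remaining sections are arranged as follows. Section~\ref{smodel} recalls the model. Section~\ref{sexact} treats the cases that can be solved exactly. In Section~\ref{sapprox} we construct the approximation scheme, and in Section~\ref{shard} we prove the lower bounds.

\section{Possibilistic model for uncertain costs}
\label{smodel}

Let $\Xset\subseteq\{0,1\}^n$ be a set of feasible solutions. The \emph{deterministic problem} is to minimize $\vc^T\vx$ over $\Xset$ for a given vector~$\vc$. The indices $j\in[n]$ are called \emph{items}. In the model of~\cite{GKZ22}, item~$j$ has a nominal cost $\hat c_j$, maximal deviations $\underline d_j,d_j\geq 0$ and shape parameters $\underline z_j,z_j>0$. The budget has size $\Gamma$ and shape parameter $z>0$. For $\lambda\in[0,1]$ put
\[
\underline d_j(\lambda)=\underline d_j(1-\lambda^{\underline z_j}),\qquad d_j(\lambda)=d_j(1-\lambda^{z_j}),\qquad \Gamma(\lambda)=\Gamma(1-\lambda^{z}).
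\]
The $\lambda$-cuts of the joint possibility distribution $\pi$ of the cost vector $\tilde{\vc}$ are the nested sets
\[
\mathcal C(\lambda)=\{\hat{\vc}+\vxi:\ -\underline d_j(\lambda)\leq \xi_j\leq d_j(\lambda),\ j\in[n],\ \ \|\mB\vxi\|_p\leq\Gamma(\lambda)\}.
\]
Let $\lambda_i=i/\ell$. The ambiguity set $\mathcal P^\ell_\pi$ consists of the probability distributions ${\rm P}$ such that ${\rm P}(\mathcal C(\lambda_i))\geq 1-\lambda_i$ for $i=0,\dots,\ell$. Given a risk level $\epsilon\in[0,1)$, the problem is
\begin{equation}
\label{prob}
\min_{\vx\in\Xset}F(\vx),\qquad F(\vx)=\sup_{{\rm P}\in\mathcal P^\ell_\pi}{\rm CVaR}^\epsilon_{\rm P}[\tilde{\vc}^T\vx].
\end{equation}
We write $\alpha=1-\epsilon$, so ${\rm CVaR}^\epsilon$ is the mean of the upper tail of probability~$\alpha$.

\begin{assum}
The exponent $p\geq 1$ is a fixed rational number or $\infty$, the number $\ell$ is given in unary, $\hat{\vc}\geq \pmb 0$ and $\Gamma>0$.
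\end{assum}

Since $\lambda_i^{z_j}$ need not be rational, our algorithms are stated over the reals, as are the formulations in~\cite{GKZ22}. The NP-hardness results use rational data only. Define
\[
h_{\vx}(\lambda)=\max\{\vxi^T\vx:\hat{\vc}+\vxi\in\mathcal C(\lambda)\},
\]
and let $w_i$ be the length of $[\lambda_i,\lambda_{i+1})\cap[0,\alpha)$ divided by~$\alpha$. The function $h_{\vx}$ is nonnegative and nonincreasing, and $w_0+\dots+w_{\ell-1}=1$. The next lemma is a version of the standard formula for upper expectations (see, e.g.,~\cite{GGKZ23}).

\begin{lem}
\label{lform}
$F(\vx)=\hat{\vc}^T\vx+\sum_{i=0}^{\ell-1}w_ih_{\vx}(\lambda_i)$.
\end{lem}
\begin{proof}
Let $Y_i=\hat{\vc}^T\vx+h_{\vx}(\lambda_i)$, and let $Y$ equal $Y_i$ for a uniformly random $i\in\{0,\dots,\ell-1\}$. Each ${\rm P}\in\mathcal P^\ell_\pi$ satisfies ${\rm P}(\tilde{\vc}^T\vx>Y_i)\leq i/\ell$, so $\tilde{\vc}^T\vx$ is stochastically dominated by~$Y$. If we place mass $1/\ell$ on a maximizer in each of $\mathcal C(\lambda_0),\dots,\mathcal C(\lambda_{\ell-1})$, we get a member of $\mathcal P^\ell_\pi$ under which $\tilde{\vc}^T\vx$ is distributed as~$Y$. Hence $F(\vx)={\rm CVaR}^\epsilon[Y]=\sum_iw_iY_i$.
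\end{proof}

Suppose that $\mB={\rm diag}(b_1,\dots,b_n)$. We can assume that all $b_j$ are positive. Indeed, the signs are irrelevant, and if $b_j=0$, then we can add $\sum_iw_id_j(\lambda_i)$ to $\hat c_j$ and set $d_j=0$, $b_j=1$. With $S=\{j:x_j=1,\ d_j>0\}$ we have
\begin{equation}
\label{hdiag}
h_{\vx}(\lambda)=\max\Big\{\sum_{j\in S}\xi_j:\ 0\leq\xi_j\leq d_j(\lambda),\ \|\mB\vxi\|_p\leq\Gamma(\lambda)\Big\}.
\end{equation}
The choice $p=1$, $b_j=1/d_j$ gives the fuzzy version of the Bertsimas--Sim budget.

An \emph{$\eta$-list} is a finite set $\mathcal L$ of affine functions of $\vx$, with nonnegative coefficients and constant terms, such that
\[
F(\vx)\leq\min_{G\in\mathcal L}G(\vx)\leq(1+\eta)F(\vx)\qquad\text{for all }\vx\in\{0,1\}^n.
\]

\begin{obs}
\label{olist}
Given an $\eta$-list $\mathcal L$, a $\rho(1+\eta)$-approximate solution to~(\ref{prob}) can be found by $|\mathcal L|$ calls to a $\rho$-approximation algorithm for the deterministic problem, for any $\rho\geq1$.
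\end{obs}

To see this, compute a solution $\vx^G$ for each $G\in\mathcal L$ and keep the one with the smallest value $G(\vx^G)$. A list does not depend on $\Xset$, so it also applies to an uncertain constraint $F(\vx)\leq b$ in binary variables. The disjunction of the linear constraints $G(\vx)\leq b$ implies this constraint, and it is satisfied whenever $F(\vx)\leq b/(1+\eta)$.

\section{Tractable cases of the problem}
\label{sexact}

\subsection{The $L_\infty$-norm}

For a diagonal $\mB$ and $p=\infty$, formula~(\ref{hdiag}) gives $h_{\vx}(\lambda)=\sum_jx_j\min\{d_j(\lambda),\Gamma(\lambda)/b_j\}$. Thus $F$ is linear on $\{0,1\}^n$, and~(\ref{prob}) is a single deterministic problem.

\subsection{The $L_1$-norm}

For $\mB=\mI$ and $p=1$ we have
\begin{equation}
\label{hone}
h_{\vx}(\lambda)=\min\Big\{\Gamma(\lambda),\sum_{j}d_j(\lambda)x_j\Big\}.
\end{equation}
Guessing the smaller term at every level would give $2^\ell$ deterministic problems. The next lemma, a form of Descartes' rule of signs, shows that few of these guesses can be correct.

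\begin{lem}
\label{lint}
For any $\beta_1,\dots,\beta_n\geq0$, the set $\{\lambda\in[0,1):\sum_j\beta_jd_j(\lambda)\leq\Gamma(\lambda)\}$ is an interval, possibly empty.
\end{lem}
\begin{proof}
Substitute $u=\lambda^z$ and let $\phi(u)=\sum_j\beta_jd_j(1-u^{z_j/z})-\Gamma(1-u)$. Then $\phi(1)=0$, and
\[
\phi'(u)=\Gamma-\sum_j\beta_jd_j\frac{z_j}{z}\,e^{(z_j/z-1)\ln u}
\]
is a concave function of $\ln u$. Suppose that $u_1<u_2<u_3<1$ satisfy $\phi(u_1)\leq 0$, $\phi(u_2)>0$ and $\phi(u_3)\leq0$. By the mean value theorem, $\phi'$ is positive at a point of $(u_1,u_2)$, negative at a point of $(u_2,u_3)$ and nonnegative at a point of $(u_3,1)$. This contradicts concavity.
\end{proof}

\begin{thm}
\label{texact}
If $\mB=\mI$ and $p=1$, then~(\ref{prob}) can be solved exactly by solving $1+\ell(\ell+1)/2$ deterministic problems.
\end{thm}
\begin{proof}
For each set $I\subseteq\{0,\dots,\ell-1\}$ of consecutive integers, including the empty set, let
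\[
G_I(\vx)=\hat{\vc}^T\vx+\sum_{i\in I}w_i\sum_jd_j(\lambda_i)x_j+\sum_{i\notin I}w_i\Gamma(\lambda_i).
\]
By Lemma~\ref{lform} and~(\ref{hone}), $G_I(\vx)\geq F(\vx)$. By Lemma~\ref{lint}, the indices $i$ with $\sum_jd_j(\lambda_i)x_j\leq\Gamma(\lambda_i)$ are consecutive, and equality holds for this set~$I$. So the functions $G_I$ form a $0$-list.
\end{proof}

\section{Constructing an approximation scheme}
\label{sapprox}

In this section $\mB$ is diagonal and $p<\infty$. Put
\[
\kappa=1/2\ \text{ if }p=1,\qquad \kappa=1/4\ \text{ if }1<p<\infty.
\]
The constants hidden in $O(\cdot)$ depend only on~$p$. Our main result is the following.

\begin{thm}
\label{tmain}
For every $\eta\in(0,1/2)$ there is an $\eta$-list of size at most $n^3\,2^{O(\eta^{-\kappa}\log^6(1/\eta))}$. It can be generated in time polynomial in $n$, $\ell$ and $1/\eta$ per member.
\end{thm}

It is enough to construct an $O(\eta)$-list for sufficiently small~$\eta$. We write $\delta=\sqrt\eta$ and assume that $1/\delta$ is an integer.

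We begin with a change of variable which turns the shape parameters into translations. For $\lambda=\exp(-e^s)$, $s\in\Rset$, let $r_j(s)=d_j(\lambda)/\Gamma(\lambda)$ and
\begin{equation}
\label{gdef}
g_{\vx}(s)=\frac{h_{\vx}(\lambda)}{\Gamma(\lambda)}=\max\Big\{\sum_{j\in S}y_j:\ 0\leq y_j\leq r_j(s),\ \sum_{j\in S}(b_jy_j)^p\leq1\Big\}.
\end{equation}

\begin{lem}
\label{lhol}
If $d_j>0$, then $\ln r_j$ extends holomorphically to a neighborhood of the strip $|{\rm Im}\,s|\leq1$. Its derivative has modulus at most $4$ in the strip and at most $1$ on the real line.
\end{lem}
\begin{proof}
We have $\ln r_j(s)=\ln(d_j/\Gamma)+\psi(s+\ln z_j)-\psi(s+\ln z)$, where $\psi(s)=\ln(1-e^{-u})$ and $u=e^s$. In the strip ${\rm Re}\,u\geq|u|/2>0$, so $\psi$ is holomorphic there. Its derivative $u/(e^u-1)$ lies in $(0,1)$ for real~$s$. In the strip it has modulus at most~$2$, because $|e^u-1|\geq e^{{\rm Re}\,u}-1\geq{\rm Re}\,u$.
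\end{proof}

Scaling a feasible vector in~(\ref{gdef}) now gives
\begin{equation}
\label{glip}
g_{\vx}(s)\leq e^{|s-s'|}g_{\vx}(s').
\end{equation}
A \emph{majorant} on an interval $J$ is a family $(G_s)_{s\in J}$ of affine functions, with nonnegative coefficients and constant terms, such that $G_s(\vx)\geq g_{\vx}(s)$ for all $s\in J$ and $\vx\in\{0,1\}^n$. The core of the construction is the following local statement.

\begin{prop}
\label{plocal}
Given a closed interval $J$ of length $1$ and a number $M>0$, one can enumerate $2^{O(\eta^{-\kappa}\log^5(1/\eta))}$ majorants on $J$ with the following property. If $M\leq g_{\vx}\leq 6M$ on $J$, then one of them satisfies $G_s(\vx)\leq g_{\vx}(s)+O(\eta M)$ for all $s\in J$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{tmain} from Proposition~\ref{plocal}]
We first discard the extreme levels. Let $k=\lfloor(1-\eta)\alpha\ell\rfloor$. Then $\sum_{i>k}w_i\leq\eta$, and so $F(\vx)\geq(1-\eta)h_{\vx}(\lambda_k)$. For $1\leq i\leq k$ put $t_i=\ln(1/\lambda_i)$. The functions $d_j(e^{-t})$ and $\Gamma(e^{-t})$ are concave in $t$ and vanish at $t=0$. Together with $t_k\geq\eta$, this gives
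\[
h_{\vx}(\lambda_i)\leq\frac{t_i}{t_k}h_{\vx}(\lambda_k),\qquad \frac{t_i}{t_k}\leq1+\frac{\ln(k/i)}{\eta}.
\]
Since $w_i\leq1/k$ for these indices,
\[
\sum_{1\leq i<\eta^3k}w_i\frac{t_i}{t_k}\leq\int_0^{\eta^3}\Big(1+\frac{\ln(1/u)}{\eta}\Big)\,{\rm d}u=O(\eta).
\]
In the formula of Lemma~\ref{lform}, replace $h_{\vx}(\lambda_i)$ by $h_{\vx}(\lambda_k)$ for $i>k$, and by $(t_i/t_k)h_{\vx}(\lambda_k)$ for $1\leq i<\eta^3k$. We obtain a function
\[
F'(\vx)=\hat{\vc}^T\vx+\sum_{i\in\{0\}\cup W}w_i'h_{\vx}(\lambda_i),\qquad W=\{i\geq1:\eta^3k\leq i\leq k\},
\]
with $w_i'\geq 0$ and $F\leq F'\leq(1+O(\eta))F$.

If $W\neq\emptyset$, the points $s_i=\ln t_i$, $i\in W$, lie in an interval of length $O(\log(1/\eta))$ starting at~$s_k$. Cover it by $O(\log(1/\eta))$ unit intervals. Consider $\vx$ with $S\neq\emptyset$, and let $j\in S$ maximize $\bar y_j=\min\{r_j(s_k),1/b_j\}$. Then $\bar y_j\leq g_{\vx}(s_k)\leq n\bar y_j$, so $O(n\log 2n)$ guesses suffice to determine $g_{\vx}(s_k)$ within a factor of~$2$. Given this guess, (\ref{glip}) leaves $O(\log(1/\eta))$ candidates, on each unit interval $J$, for the power of two $M$ with $M\leq\min_Jg_{\vx}<2M$. For the correct candidate, $g_{\vx}\leq2eM<6M$ on~$J$.

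For every combination of guesses, and every choice of one majorant from Proposition~\ref{plocal} on each unit interval, replace $h_{\vx}(\lambda_i)$ in $F'$ by $\Gamma(\lambda_i)G_{s_i}(\vx)$ for $i\in W$. The level $\lambda_0=0$ is treated separately in the same way. We apply Proposition~\ref{plocal} to the instance with all $z_j=z$, in which $g_{\vx}$ is the constant $h_{\vx}(0)/\Gamma$. This needs $O(n\log2n)$ further guesses.

All the resulting affine functions are at least $F$, and for each $\vx$ with $S\neq\emptyset$ one of them is at most $(1+O(\eta))F(\vx)$. The case $S=\emptyset$ is covered by adding the function $\sum_j(\hat c_j+d_j)x_j$. The total number of functions is $O(n^2\log^22n)\,2^{O(\eta^{-\kappa}\log^6(1/\eta))}$, and the majorants below are given by explicit formulas.
\end{proof}

It remains to prove Proposition~\ref{plocal}. After replacing $r_j$ by $r_j/M$ and $b_j$ by $Mb_j$, we can assume that $M=1$. Fix $\vx$ such that $g=g_{\vx}$ takes values in $[1,6]$ on~$J$.

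\subsection{The $L_1$-norm}

Linear programming duality gives $g(s)=\min_{\mu\geq0}L(s,\mu)$, where
\[
L(s,\mu)=\mu+\sum_jx_jr_j(s)\max\{0,1-\mu b_j\}.
\]
Every nonnegative function of $s$, substituted for $\mu$, therefore defines a majorant. The function $L(s,\cdot)$ is convex with right derivative $1-A(s,\mu)$, where $A(s,\mu)=\sum_{j\in S:\,\mu b_j<1}b_jr_j(s)$. Let $\mu(s)\in[0,6]$ be its smallest minimizer. For $v\geq0$ we have $\mu(s)\leq v$ if and only if $A(s,v)\leq1$. By Lemma~\ref{lint}, the sublevel sets of $\mu(\cdot)$ are intervals.

Let $s,s'\in J$, and let $v$ lie strictly between $\mu(s)$ and $\mu(s')$. Then $1$ lies between $A(s,v)$ and $A(s',v)$, so Lemma~\ref{lhol} yields $|1-A(s,v)|\leq e^{|s-s'|}-1\leq2|s-s'|$. Integrating over $v$, we get
\begin{equation}
\label{prod}
L(s,\mu(s'))\leq g(s)+2|s-s'|\,|\mu(s)-\mu(s')|.
\end{equation}

Divide $J$ into closed cells of length~$\eta$. Mark the grid points whose distance from the left end of $J$ is a multiple of~$\delta$. Also mark both ends of each cell that contains an endpoint of one of the intervals $\{s\in J:\mu(s)\leq i\delta\}$, $i=0,\dots,6/\delta$. There are $O(1/\delta)$ marks. A closed interval between consecutive marks is either a single cell, or it has length at most $\delta$ and $\mu(\cdot)$ varies on it by at most~$\delta$. In both cases the error term in~(\ref{prod}) is at most $12\eta$ on this interval.

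On each such interval use the value of $\mu(\cdot)$ at its left end, rounded up to a multiple of~$\eta$. The slope of $L(s,\cdot)$ is at most~$1$, so the total error is at most $13\eta$. There are $(1/\eta)^{O(1/\delta)}$ step functions with $O(1/\delta)$ breakpoints on the grid and values in $\{0,\eta,\dots,6\}$, and this family does not depend on~$\vx$. This proves Proposition~\ref{plocal} for $p=1$.

\subsection{The $L_p$-norms for $1<p<\infty$}

Let $q=p/(p-1)$, $\omega_j=b_j^{-q}$ and $a_j(s)=(r_j(s)/\omega_j)^p$. The substitution $y_j=\omega_jv_j^{1/p}$ in~(\ref{gdef}) gives
\begin{equation}
\label{gv}
g(s)=\max\Big\{\sum_{j\in S}\omega_jv_j^{1/p}:\ 0\leq v_j\leq a_j(s),\ \sum_{j\in S}\omega_jv_j\leq1\Big\}.
\end{equation}
Relax the last constraint with the multiplier $\sigma^{-1/q}/p$, where $\sigma>0$. The relaxation is solved by $v_j=\min\{a_j(s),\sigma\}$, and its value is
\[
L(s,\sigma)=\frac{\sigma^{-1/q}}{p}+\sum_jx_j\omega_j\Big(v_j^{1/p}-\frac{\sigma^{-1/q}}{p}v_j\Big)\geq g(s).
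\]
The coefficients of the $x_j$ are nonnegative, so every positive function $\sigma(s)$ defines a majorant. Differentiating each term gives
\begin{equation}
\label{der}
\frac{\partial L}{\partial\sigma}=\frac{\sigma^{-1-1/q}}{pq}\big(A(s,\sigma)-1\big),\qquad\text{where now } A(s,\sigma)=\sum_{j\in S}\omega_j\min\{a_j(s),\sigma\}.
\end{equation}
The equation $A(s,\sigma)=1$ may have no solution, so we regularize it. Put $\nu=\eta^q$, and let $\tau(s)$ be the unique positive solution to
\[
A(s,\tau)+\nu\tau=1.
\]

\begin{lem}
\label{ltau}
For $s,s'\in J$ we have $7^{-q}\leq\tau(s)\leq1/\nu$ and $|\tau(s)-\tau(s')|\leq p|s-s'|/\nu$. If $|\sigma-\tau(s)|=O(\delta\tau(s))$, then $L(s,\sigma)\leq g(s)+O(\eta)$.
\end{lem}
\begin{proof}
Write $\tau=\tau(s)$. Clearly $\tau\leq1/\nu$, and hence $\nu\tau^{1/p}\leq\eta$. The numbers $v_j=\min\{a_j(s),\tau\}$ are feasible in~(\ref{gv}), so
\[
6\geq g(s)\geq\sum_{j\in S}\omega_jv_j^{1/p}\geq\tau^{-1/q}A(s,\tau)=\tau^{-1/q}-\nu\tau^{1/p}.
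\]
Thus $\tau^{-1/q}\leq7$. If, say, $\tau(s')\geq\tau$, then Lemma~\ref{lhol} gives
\[
\nu(\tau(s')-\tau)\leq A(s,\tau)-A(s',\tau)\leq1-e^{-p|s-s'|}\leq p|s-s'|.
\]
Finally, $L(s,\tau)=\sum_{j\in S}\omega_jv_j^{1/p}+\nu\tau^{1/p}/p\leq g(s)+\eta$. Between $\tau$ and $\sigma$ we have $|A(s,\cdot)-1|\leq O(\delta)+\nu\tau$. By~(\ref{der}), $L(s,\sigma)-L(s,\tau)=O(\delta\tau^{-1/q}(\delta+\nu\tau))=O(\eta)$.
\end{proof}

So $\tau$ is needed only with relative accuracy $\delta=\sqrt\eta$. The next lemma saves a second square root. The number of kinks of $\tau$ is not bounded in terms of $\eta$, but we will show that, on few suitable subintervals, $\tau$ is close to a convex function minus a quadratic one.

\begin{lem}
\label{lkey}
There is a piecewise affine function $\phi$ on $J$, not necessarily continuous, with $O(\delta^{-1/2}\log^4(1/\eta))$ pieces, such that $|\phi(s)-\tau(s)|=O(\delta\tau(s))$ for all $s\in J$.
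\end{lem}
\begin{proof}
Let $T_0=7^{-q}$, and let $T$ range over the $O(\log(1/\eta))$ numbers $T_0,2T_0,4T_0,\dots$ not exceeding $1/\nu$. With $[y]_T=\min\{\max\{y,T\},2T\}$ we have
\begin{equation}
\label{layers}
\tau=T_0+\sum_T([\tau]_T-T).
\end{equation}
It suffices to approximate each $[\tau]_T$ within $C\delta T$, for a constant $C$, by a function $\phi_T$ with $O(\delta^{-1/2}\log^3(1/\eta))$ affine pieces. Indeed, $\max\{T,\phi_T-C\delta T\}$ then approximates $[\tau]_T$ within $2C\delta T$, and it is exact wherever $\tau\leq T$. Substituting these functions in~(\ref{layers}) gives an error of at most $\sum_{T<\tau(s)}2C\delta T\leq4C\delta\tau(s)$.

Fix $T$. We can assume that $\tau(s^*)\geq T$ for some $s^*\in J$, since otherwise $[\tau]_T$ is constant.

\smallskip
\emph{Step 1: a maximum of smooth functions.} Let $R=\{j\in S:\min_Ja_j\leq2T\}$. By Lemma~\ref{lhol}, $a_j\leq2e^pT$ on $J$ for $j\in R$. For $U\subseteq R$ put
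\[
f(s)=1-\sum_{j\in R}\omega_ja_j(s),\qquad a_U(s)=\sum_{j\in U}\omega_ja_j(s),\qquad N_U=\nu+\sum_{j\in(S\setminus R)\cup U}\omega_j.
\]
For $0<\sigma\leq2T$ and $s\in J$,
\[
A(s,\sigma)+\nu\sigma-1=\min_{U\subseteq R}\big(N_U\sigma-f(s)-a_U(s)\big).
\]
The left-hand side is nonnegative exactly when $\sigma\geq\tau(s)$. Therefore
\[
[\tau]_T=\Big[\max_{U\subseteq R}\frac{f+a_U}{N_U}\Big]_T.
\]
By Lemma~\ref{lhol} and Cauchy's estimates, $a_j$, $a_j'$ and $a_j''$ are $O(T)$ on $J$ for $j\in R$. Since $N_U\geq\sum_{j\in U}\omega_j$, the function $a_U/N_U$ and its first two derivatives are also $O(T)$ on~$J$. The term $f/N_U$ needs more care, because $N_U$ can be very small. We will use the fact that $f$ is the same for all~$U$.

\smallskip
\emph{Step 2: replacing $f$ by a polynomial.} We have $\sum_{j\in R}\omega_ja_j(s^*)\leq2e^pA(s^*,T)\leq2e^p$. By Lemma~\ref{lhol}, $|f|=O(1)$ on the complex disc of radius $1$ centered at the midpoint of~$J$. Hence the Taylor polynomial $Q$ of $f$ of order $D$ at this point satisfies $|f-Q|=O(2^{-D})$ on~$J$. Choose $D=O(\log(1/\eta))$ so that this error is at most $\delta\nu T$, and put $\theta_U=(Q+a_U)/N_U$. As $N_U\geq\nu$,
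\begin{equation}
\label{theta}
\big|[\tau]_T-[\max\nolimits_U\theta_U]_T\big|\leq\delta T\quad\text{on }J.
\end{equation}

\smallskip
\emph{Step 3: a Whitney-type partition.} Let $\Delta=\delta\nu$. For the real part $\zeta$ of each complex zero of $Q$, cut $J$ at the points $\zeta\pm\Delta(1+1/D)^i$, $i=0,\dots,i_0$, where $i_0$ is the first index with $\Delta(1+1/D)^{i_0}\geq D$. If $Q$ is constant, make no cuts. We obtain $O(D^2\log(D/\Delta))=O(\log^3(1/\eta))$ intervals. Each such interval $I$ has length $|I|\leq2\Delta$, or is at distance at least $D|I|$ from every zero of~$Q$.

It remains to approximate $[\tau]_T$ within $O(\delta T)$ on each $I$ using $O(\delta^{-1/2})$ pieces. If $|I|\leq2\Delta$, then by Lemma~\ref{ltau} $\tau$ varies on $I$ by at most $2p\delta=O(\delta T)$, and a constant suffices. Otherwise, factoring $Q$ into linear terms shows that
\begin{equation}
\label{markov}
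|Q'|\leq\frac{|Q|}{|I|},\qquad|Q''|\leq\frac{|Q|}{|I|^2}\quad\text{on }I,\qquad\text{and hence}\quad\max_I|Q|\leq e\min_I|Q|.
\end{equation}
These inequalities also hold when $Q$ is constant.

\smallskip
\emph{Step 4: convexity.} If some $\theta_U$ exceeds $2T$ throughout $I$, or if all $\theta_U$ stay below $T$ on $I$, then $[\max_U\theta_U]_T$ is constant on~$I$. Otherwise, discard those $\theta_U$ which stay below $T$, and let $\theta$ be the maximum of the others. By continuity, each remaining $\theta_U$ takes a value in $[T,2T]$ at some point of~$I$. At that point $|Q|/N_U=O(T)$, and by~(\ref{markov}) this holds on all of~$I$. Using~(\ref{markov}) again, together with Step~1, we get
\[
|\theta_U'|=O(T/|I|),\qquad|\theta_U''|=O(T/|I|^2)\quad\text{on }I.
\]
Parametrize $I$ affinely by $u\in[0,1]$. For a suitable constant $C'$, all the functions $\theta_U/T+C'u^2$ are convex and $O(1)$-Lipschitz, and so is their maximum $\theta/T+C'u^2$. We finish with the classical approximation of convex functions (cf.~\cite{B76}). Cut $[0,1]$ at the multiples of $\sqrt\delta$, and at the points where the slope of this maximum passes a multiple of~$\sqrt\delta$. On each of the $O(\delta^{-1/2})$ pieces, both this maximum and $C'u^2$ are within $O(\delta)$ of affine functions. Hence $\theta$ is within $O(\delta T)$ of an affine function. Applying $[\cdot]_T$ at most triples the number of pieces, and~(\ref{theta}) completes the proof.
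\end{proof}

We can now prove Proposition~\ref{plocal} for $1<p<\infty$. Divide $J$ into $\lceil1/(\delta\nu)\rceil$ equal closed cells. Mark the ends of $J$ and both ends of each cell containing a breakpoint of~$\phi$. Round $\tau$ at the marks to integer powers of $1+\delta$, and let $\sigma(\cdot)$ interpolate these values linearly.

We claim that $\sigma/\tau=1+O(\delta)$ on~$J$. If two consecutive marks bound a single cell, this follows from the bounds in Lemma~\ref{ltau}. Otherwise $\phi$ is affine and positive between them. The ratio $\sigma/\phi$ is then monotone and equals $1+O(\delta)$ at both ends, so the claim follows from Lemma~\ref{lkey}. By Lemma~\ref{ltau}, $L(s,\sigma(s))\leq g(s)+O(\eta)$ on~$J$.

The function $\sigma$ is described by $O(\eta^{-1/4}\log^4(1/\eta))$ pairs, each consisting of a grid point and a value. The pairs come from a set of size $(1/\eta)^{O(1)}$ which does not depend on~$\vx$. Enumerating all such descriptions completes the proofs of Proposition~\ref{plocal} and Theorem~\ref{tmain}.

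\section{Hard cases of the problem}
\label{shard}

\subsection{Diagonal matrices}

We now show that the exponents $\kappa$ cannot be decreased. Fix a rational risk level $\epsilon\in[0,1)$ and $p<\infty$. An instance is called \emph{simple} if all costs are triangular ($z_j=1$), the budget has shape $z=2$, and $\mB=\mI$ for $p>1$, or $\mB={\rm diag}(1/d_1,\dots,1/d_n)$ for $p=1$.

Fix an integer $K\geq2$, and let $K_0,\dots,K_{m-1}\in[K]$. Our items will be divided into a \emph{base} and some \emph{blocks}. Index $i$ has $K_i$ \emph{slots}, and each slot has a $0$-block and a $1$-block. A \emph{configuration} consists of the base and one block from every slot. Let $k_i$ be the number of $1$-blocks chosen for index~$i$. We say that $i$ is \emph{split} if $0<k_i<K_i$. Hidden constants may now depend on $p$, $\epsilon$ and~$K$.

\begin{lem}
\label{lgadget}
There are a simple instance with $n,\ell=O(m)$ and a number $F^*=\Omega(1)$ such that $F(\vx)=F^*$ for each configuration with no split index, and
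\[
F(\vx)\geq\Big(1+\Omega\big((u/m)^2\,m^{-1/\kappa}\big)\Big)F^*
\]
for each configuration with $u$ split indices.
\end{lem}
\begin{proof}
Let $\ell=\lceil m/\alpha\rceil$, and put $K_i=k_i=0$ for $m\leq i<\ell$. In a simple instance $h_{\vx}(\lambda_i)=(1-\lambda_i)H_i$, where
\[
H_i=\max\Big\{\sum_{j\in S}\xi_j:\ 0\leq\xi_j\leq d_j,\ \|\mB\vxi\|_p\leq\Gamma(1+\lambda_i)\Big\}.
\]
We will make level $i$ test whether index $i$ is split. More precisely, we choose deviations $1\leq d_j=O(m^{1/p})$ so that, for every configuration,
\begin{equation}
\label{sep}
H_i=(\text{an affine function of }k_0,\dots,k_{m-1})+\Phi_i(k_i),
\end{equation}
where $\Phi_i$ exceeds its chord over $[0,K_i]$ by $\Omega(m^{1+1/p-1/\kappa})$ at every interior integer point.

\smallskip
\emph{The case $p=1$.} Let $\Gamma=K\ell$. Then $H_i$ is the sum of the $K\ell+Ki$ largest deviations in~$S$. A $v$-block of index $i$ is one item with deviation $2(\ell-i)+v$. The base contains $K\ell-1$ items with deviation $2\ell+2$ and, for each $i<\ell$, $K-K_i$ items with deviation $2(\ell-i)$. A configuration thus contains exactly $K$ items with deviation $2(\ell-i)$ or $2(\ell-i)+1$, which we call group~$i$. The sum $H_i$ takes the $K\ell-1$ large items, the groups $0,\dots,i-1$, and the largest item of group~$i$. So~(\ref{sep}) holds with $\Phi_i(k)=\min\{k,1\}$, which exceeds its chord by at least $1/K$ at interior integer points.

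\smallskip
\emph{The case $p>1$.} Let $\Gamma^p=20K\ell^2$, $R_i=\Gamma^p(1+\lambda_i)^p$ and $M_i=\ell+2\sum_{i'\geq i}K_{i'}\in[\ell,3K\ell]$. Define $\tau_0,\dots,\tau_{\ell-1}$ successively by
\[
2\sum_{i'<i}K_{i'}\tau_{i'}+M_i\tau_i-K_i=R_i.
\]
Subtracting consecutive equations gives
\[
M_{i+1}(\tau_{i+1}-\tau_i)=R_{i+1}-R_i+K_{i+1}-K_i\geq19K\ell.
\]
Hence $\tau_{i+1}-\tau_i>6$, and also $6\ell\leq\tau_i=O(\ell)$. A $v$-block of index $i$ consists of two items, with $d_j^p=\tau_i-1-v$ and $d_j^p=\tau_i+1+v$. The base consists of $\ell$ items with $d_j^p=\tau_{\ell-1}+2$.

Put $N_i=M_i-K_i\geq\max\{\ell,K_i\}$. In either block of index $i'$ the numbers $d_j^p$ sum to $2\tau_{i'}$. Therefore, for $\sigma\in[\tau_i,\tau_i+1]$,
\[
\sum_{j\in S}\min\{d_j^p,\sigma\}=2\sum_{i'<i}K_{i'}\tau_{i'}+K_i(\tau_i-1)-k_i+N_i\sigma=R_i-k_i+N_i(\sigma-\tau_i).
\]
This equals $R_i$ at $\sigma=\tau_i+k_i/N_i$. For this $\sigma$, the vector $\xi_j=\min\{d_j,\sigma^{1/p}\}$, $j\in S$, exhausts the budget and solves the Lagrangian relaxation with multiplier $\sigma^{-1/q}/p$, so it attains~$H_i$. The items with $d_j^p<\tau_i$ contribute an affine function of $k_0,\dots,k_i$, and the other $N_i$ items contribute
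\[
\Phi_i(k_i)=N_i(\tau_i+k_i/N_i)^{1/p}.
\]
Since $\Phi_i''=-\Theta(m^{1/p-3})$ on $[0,K_i]$, we get~(\ref{sep}) with the required excess.

\smallskip
\emph{The nominal costs.} In both cases,~(\ref{sep}) shows that $\sum_iw_ih_{\vx}(\lambda_i)$ equals a constant plus $\sum_{i<m}\Psi_i(k_i)$, where $\Psi_i$ differs from $w_i(1-\lambda_i)\Phi_i$ by a linear function. Let $\beta_i$ be the slope of the chord of $\Psi_i$ over $[0,K_i]$. Exchanging one block changes each $h_{\vx}(\lambda)$ by $O(m^{1/p})$, so $|\beta_i|=O(m^{1/p})$. If $\beta_i>0$, give the nominal cost $\beta_i$ to one item in each $0$-block of index~$i$. Otherwise give the nominal cost $-\beta_i$ to one item in each $1$-block. All other nominal costs are zero.

These costs cancel the slopes of the chords. So all configurations with no split index have the same value $F^*=O(m^{1+1/p})$, and $F^*\geq w_0H_0=\Omega(1)$. A split index $i$ adds $w_i(1-\lambda_i)\,\Omega(m^{1+1/p-1/\kappa})$ to this value. For $i<m$ we have $w_i(1-\lambda_i)\geq(m-i)/\ell^2$, and any $u$ of these numbers sum to at least $u^2/(2\ell^2)$. The lemma follows.
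\end{proof}

The first lower bound needs no complexity assumption.

\begin{thm}
\label{toracle}
Suppose that a randomized algorithm accesses $\Xset$ only through an exact solver for the deterministic problem, and returns a $(1+\eta)$-approximate solution to~(\ref{prob}) with probability at least $1/2$. Then it makes $2^{\Omega(\eta^{-\kappa})}$ calls in the worst case, already on simple instances with $n,\ell=O(\eta^{-\kappa})$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lgadget} with all $K_i=2$. Let $\Xset_0$ be the set of configurations with at least $m/4$ split indices. Let $\vx^*$ be chosen uniformly among the $2^m$ configurations with no split index, and put $\Xset=\Xset_0\cup\{\vx^*\}$. For a suitable $m=\Theta(\eta^{-\kappa})$, the only $(1+\eta)$-approximate solution is~$\vx^*$. Given $\vc$, the solver returns a fixed minimizer over $\Xset_0$, unless $\vx^*$ is strictly cheaper.

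Fix $\vc$. Call $i$ \emph{bad} if the unsplit choice that $\vx^*$ makes at $i$ costs at least as much as the other unsplit choice. The two split choices at $i$ have the same total cost as the two unsplit ones, so a bad index can be made split at no extra cost. Thus $\vx^*$ is returned only if fewer than $m/4$ indices are bad. The indices are bad independently, each with probability at least $1/2$. By Hoeffding's inequality, $\vx^*$ is returned with probability at most $e^{-m/8}$.

Fix the random bits of an algorithm making at most $N$ calls, and run it with the solver for~$\Xset_0$. The run for $\Xset$ is identical unless one of these calls returns $\vx^*$. So the algorithm outputs $\vx^*$ with probability at most $Ne^{-m/8}+2^{-m}$, which forces $N=2^{\Omega(m)}$.
\end{proof}

For the second lower bound we use the quasi-linear PCP theorem of Dinur~\cite{D07}, combined with the reduction to bounded occurrences from~\cite{PY91}. They provide constants $K,\gamma>0$ and a polynomial-time transformation of a 3-CNF formula of size $N$ into a 3-CNF formula with $m$ variables, $N\leq m\leq N\log^{O(1)}N$, each occurring in at least one and at most $K$ clauses. If the first formula is satisfiable, then so is the second. Otherwise, every assignment violates at least $\gamma m$ clauses of the second formula. We also recall that, under ETH, satisfiability of 3-CNF formulas of size $N$ cannot be decided in time $2^{o(N)}$~\cite{IPZ01}.

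\begin{thm}
\label{teth}
Let $\Xset$ be the set of source-sink paths in a series-parallel digraph. Then~(\ref{prob}) is strongly NP-hard for simple instances. Unless ETH fails, there is no $\kappa'<\kappa$ for which it can be approximated within $1+\eta$ in time $2^{O(\eta^{-\kappa'})}$ times a polynomial in the input size.
\end{thm}
\begin{proof}
Take the transformed formula, let $K_i$ be the number of clauses containing variable $i$, and apply Lemma~\ref{lgadget}. The graph starts with a path whose arcs are the base items. It continues with one bundle of at most seven parallel paths for each clause. A path in the bundle represents an assignment to the variables of the clause that satisfies it. If this assignment gives value $v$ to variable $i$, then the path contains a copy of a $v$-block of index~$i$. Every source-sink path corresponds to a configuration and, by~(\ref{hdiag}), has the same value of~$F$.

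If the formula is satisfiable, some path has no split index and has value~$F^*$. Conversely, take a path with $u$ split indices, and give each unsplit variable its common value. Any extension of this assignment violates at most $Ku$ clauses. So, if the formula is unsatisfiable, every path has $u\geq\gamma m/K$ and value at least $(1+\Omega(m^{-1/\kappa}))F^*$.

Round $\hat c_j$, $d_j$ and $\Gamma$ to multiples of $m^{-6}$, which can be done in polynomial time. The function $h_{\vx}$ is monotone and positively homogeneous in $(d_1,\dots,d_n,\Gamma)$, and these numbers are at least~$1$. Hence rounding changes the values of $F$ by a factor of $1+O(m^{-5})$, and the gap is preserved. All numerators and denominators are now polynomially bounded, which proves strong NP-hardness. An approximation scheme as in the statement, run with a suitable $\eta=\Theta(m^{-1/\kappa})$, would decide satisfiability in time $2^{O(m^{\kappa'/\kappa})}m^{O(1)}=2^{o(N)}$.
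\end{proof}

\begin{rem}
For $p=1$, each confidence set in a simple instance is a Bertsimas--Sim set, over which the min-max shortest path problem is polynomially solvable~\cite{BS03}. The hardness therefore comes from the possibilistic information. For $p=2$, Theorem~\ref{teth} strengthens the hardness result of~\cite{GKZ22}, since it needs no correlations and holds at every fixed risk level.
\end{rem}

\subsection{Arbitrary matrices}

In the \emph{min-max shortest path problem} we are given scenarios $\vc^1,\dots,\vc^K\in\mathbb Z^n_+$ and minimize $V(\vx)=\max_k(\vc^k)^T\vx$. Kasperski and Zieli\'nski~\cite{KZ09} showed that, when $K$ is part of the input, this problem has no constant approximation ratio unless ${\rm NP}\subseteq{\rm DTIME}(n^{{\rm polylog}\,n})$. This inclusion would contradict ETH.

\begin{thm}
\label{tgen}
For every $p\in[1,\infty]$ and $\epsilon\in[0,1)$, the shortest path version of~(\ref{prob}) with an arbitrary matrix $\mB$ has no polynomial-time constant-ratio approximation algorithm, unless ${\rm NP}\subseteq{\rm DTIME}(n^{{\rm polylog}\,n})$.
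\end{thm}
\begin{proof}
A path with $V(\vx)=0$ is easy to detect, so assume that $V\geq1$ on~$\Xset$. Add arcs $0,n+1,\dots,n+K$ lying on no source-sink path. Set $\hat{\vc}=\pmb0$, all $\underline d_j=0$, all shape parameters to~$1$, and $\Gamma=1/(n+1)$. Let $d_j=1+\max_kc_j^k$ on the old arcs and $d_j=1$ on the new ones. Let $\mB\vxi$ have the components
\[
\xi_0-\sum_{k\in[K]}\xi_{n+k}\qquad\text{and}\qquad\xi_j-\sum_{k\in[K]}c_j^k\xi_{n+k},\quad j\in[n].
\]
Then $\mathcal C(\lambda)=(1-\lambda)\mathcal C(0)$, so $F(\vx)$ is a fixed positive multiple of $h_{\vx}(0)$. Each $\vc^k$, extended by $\xi_0=\xi_{n+k}=1$ and zeros elsewhere, belongs to $\mathcal C(0)$. Conversely, on $\mathcal C(0)$ every component of $\mB\vxi$ is at most $\Gamma$ in absolute value. Hence
\[
V(\vx)\leq h_{\vx}(0)\leq(1+\Gamma)V(\vx)+n\Gamma\leq2V(\vx),
\]
and a $\rho$-approximate solution to~(\ref{prob}) is $2\rho$-approximate for the min-max problem.
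\end{proof}

\section{Conclusions}

We have classified the possibilistic worst-case CVaR problem over binary feasible sets for all $L_p$ deviation functions. For $\mB=\mI$, polynomial solvability of the deterministic problem is always preserved when $p=1$ or $p=\infty$, and for no other $p$ unless ${\rm P}={\rm NP}$. For every diagonal matrix, approximability is preserved up to a factor of $1+\eta$, and we have determined the dependence on $\eta$ up to logarithmic factors in the exponent. For arbitrary matrices, even constant-ratio approximability is lost under ETH. Our lower bounds concern black-box algorithms and shortest paths, so faster algorithms may exist for particular problems, such as selection or minimum spanning tree. Removing the logarithmic factors from Theorem~\ref{tmain} and treating the nonlinear disutility functions of~\cite{GKZ22} also remain open.

\begin{thebibliography}{99}

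\bibitem{AS19} A.~Aouad and D.~Segev. The ordered $k$-median problem: surrogate models and approximation algorithms. \emph{Mathematical Programming}, 177:55--83, 2019.

\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{B76} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17:393--398, 1976.

\bibitem{CS19} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{Proceedings of STOC}, 2019.

\bibitem{CG18} A.~Chassein and M.~Goerigk. Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. \emph{European Journal of Operational Research}, 269:544--555, 2018.

\bibitem{D07} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), article 12, 2007.

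\bibitem{DGR20} T.~Dokka, M.~Goerigk, and R.~Roy. Mixed uncertainty sets for robust combinatorial optimization. arXiv:1812.04895.

\bibitem{DP88} D.~Dubois and H.~Prade. \emph{Possibility Theory: An Approach to Computerized Processing of Uncertainty}. Plenum Press, 1988.

\bibitem{GGKZ23} M.~Goerigk, R.~Guillaume, A.~Kasperski, and P.~Zieli\'nski. Robust optimization with belief functions. arXiv:2303.05067.

\bibitem{GL21} M.~Goerigk and S.~Lendl. Robust combinatorial optimization with locally budgeted uncertainty. \emph{Open Journal of Mathematical Optimization}, 2, 2021.

\bibitem{GR13} V.~Goyal and R.~Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. \emph{Operations Research Letters}, 41:191--196, 2013.

\bibitem{GKZ22} R.~Guillaume, A.~Kasperski, and P.~Zieli\'nski. A framework of distributionally robust possibilistic optimization. arXiv:2210.15193.

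\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{KZ09} A.~Kasperski and P.~Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Information Processing Letters}, 109:262--266, 2009.

\bibitem{N10} E.~Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In \emph{Proceedings of APPROX}, 2010.

\bibitem{PY91} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43:425--440, 1991.

\bibitem{P18} M.~Poss. Robust combinatorial optimization with knapsack uncertainty. \emph{Discrete Optimization}, 27:88--102, 2018.

\bibitem{RU00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{The Journal of Risk}, 2:21--41, 2000.

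\end{thebibliography}

\end{document}
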